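# Consistent Estimation of the Long Space: Stationary Signals and Digitally Driven Linear Systems in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The singular value decomposition of a tall noisy matrix recovers the model but not the signals. We ask when some other method can recover the signals from white Gaussian noise. For stationary signals of finite power, we give a necessary and sufficient entropy condition, which fixes the critical noise variance within a factor of four. We then consider whether the state of a linear system can be estimated consistently from noisy input-output data. The system is minimal and has no poles outside the unit circle. Its input carries one unknown bit per frame of at least three samples, on known random waveforms whose density is bounded by a multiple of the Gaussian one. Consistent estimation is possible at some positive noise level if and only if the squared sizes of the Jordan blocks on the unit circle add up to at least three. In that case, for weak noise, the expected total squared error in the reconstructed data over $p$ samples is bounded if the system and initial state are known, and is $O(\log p)$ if only the order is known. Otherwise, for random bits, it grows linearly at every noise level.**

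## I. Introduction

Subspace methods start from a $p\times q$ matrix of measurements

$$M=E+\sigma N,\qquad p\gg q, \tag{1}$$

where $E$ contains the exact signals. Throughout this paper, the entries of $N$ are independent standard normal variables, independent of $E$.

De Moor [1] showed that the singular value decomposition (SVD) of $M$ estimates the row space of $E$ (the short space) consistently. Its estimate of the column space (the long space) stays at positive canonical angles from the truth. In system identification the state sequence belongs to the long space. This led him to suggest a negative answer to a question that he traced to Kalman [2]: can the state be estimated consistently when both input and output are measured in noise?

For unconstrained inputs the best estimate is given by a modified Kalman filter [3], and its error does not vanish. Many inputs, however, are digital. Their bits cannot be read reliably from the noisy input record, but they also act on the output. We show that the answer then depends on one integer. Let $k_1,k_2,\ldots$ be the sizes of the complex Jordan blocks of the state matrix that belong to eigenvalues of modulus one, and put

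$$\nu=\sum_i k_i^2 .$$

**Theorem 1:** Consider a minimal linear time-invariant system with no poles outside the unit circle. Let its input carry one unknown bit per frame of $\ell\ge3$ samples, on known random waveforms as in Assumption 2 below. Let the rows of $E$ be the exact input-output samples.

1) If $\nu\ge3$, there is a $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and every bit sequence, least squares gives $\mathbb E\|\hat E-E\|^2\le12\sigma^2$ for every number of frames when the system and initial state are known. When only the order is known, it gives $\mathbb E\|\hat E-E\|^2=O(\log p)$.

2) If $\nu\le2$ and the bits are independent and uniform, then for every $\sigma>0$ every estimator has $\liminf_p p^{-1}\mathbb E\|\hat E-E\|^2>0$, even when the system and initial state are known. The same holds for estimates of the state sequence.

3) For every $\nu$, and for independent uniform bits, the conclusion of 2) holds once $\sigma$ is large enough.

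Thus a double integrator, or two undamped oscillators, permits asymptotically complete removal of weak noise. A single integrator or oscillator does not.

Earlier results lie on both sides. Stationary signals of zero entropy can be separated from independent white noise, by Furstenberg's work on disjointness [4]. Lev, Peled, and Peres [5] study recovery over prescribed sets of signals. Lalley [6] and Lalley and Nobel [7] proved that hyperbolic chaotic signals cannot be recovered from Gaussian noise, because distinct trajectories can differ by finite energy. Van Handel [8] treats a different limit, in which the noise tends to zero. Purpose-built encoders can protect signals of positive entropy, by stationary codes [9] or by tree codes with unbounded memory [10], [11]. In Theorem 1 the bits are uncoded, and the only memory is that of a given plant of finite order.

The paper is organized as follows. In Section II we characterize the stationary signals whose long space can be estimated consistently. This settles the case of stable systems with arbitrary stationary inputs. Section III introduces digitally driven systems. Section IV proves part 1) of Theorem 1, and Section V proves parts 2) and 3). Section VI gives examples and shows that the variation of the waveforms cannot simply be dropped.

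We borrow the union bound of random coding [12], the comparison of a signal with a posterior sample [13], and an information inequality in the form used by Russo and Zou [14]. Standard facts about entropy can be found in [15]. The norm $\|\cdot\|$ is the Frobenius norm and logarithms are natural. The letters $K$ and $\gamma$ denote positive constants that may change from line to line.

## II. The Long Space of a Stationary Signal

### A. Consistency and Canonical Angles

Let the rows of $E$ be $X_1,\ldots,X_p$, where $X=(X_t)_{t\in\mathbb Z}$ is stationary in $\mathbb R^q$ and $\mathbb E|X_0|^2<\infty$. Put $M_t=X_t+\sigma N_t$ and

$$e(\sigma)=\mathbb E\,\big|X_0-\mathbb E(X_0\mid M_t,\ t\in\mathbb Z)\big|^2 .$$

By stationarity and martingale convergence, $e(\sigma)$ is the limit of $\min_{\hat E}p^{-1}\mathbb E\|\hat E-E\|^2$. It is nondecreasing in $\sigma$, since one can always add noise.

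**Proposition 1:** Let $X$ be ergodic, with a second moment matrix of rank $r\ge1$. Then $e(\sigma)=0$ if and only if some $r$-dimensional estimate of the long space has all its canonical angles to that space tending to zero in probability.

*Proof:* For large $p$, the matrix $E$ has rank $r$ and its nonzero singular values are of order $\sqrt p$. If $\|\hat E-E\|=o(\sqrt p)$, the dominant left singular subspace of $\hat E$ is therefore consistent, by Wedin's perturbation bound [16].

Conversely, let $P$ and $\hat P$ project onto the long space and onto a consistent estimate of it. Then

$$\hat PM-E=(\hat P-P)M+\sigma PN$$

has norm $o(\sqrt p)$ in probability. If $E'$ is drawn from the posterior law of $E$ given $M$, the same holds for $\hat PM-E'$. Hence $\|E-E'\|^2/p\to0$ in probability, and also in mean by uniform integrability. This mean is twice the minimum mean square error per sample. ∎

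### B. An Entropy Criterion

The matrix ball of [1] collects the signals that could have produced the data. Here we measure how many alternatives lie near a given signal.

A *self-joining* of $X$ is a jointly stationary pair $(X,X')$ whose two components have the same law. For such a pair put

$$d=\mathbb E|X_0-X_0'|^2,\qquad h=\sup_Q\lim_{p\to\infty}\frac1p H\big(Q(X_1'),\ldots,Q(X_p')\mid X\big).$$

The supremum is over measurable maps $Q:\mathbb R^q\to\mathbb R^q$ with finite range. The limit exists by subadditivity.

**Definition 1:** $\kappa(X)$ is the supremum of $h/d$ over all self-joinings with $d>0$. It is zero if there are none.

**Theorem 2:** If $8\sigma^2\kappa(X)<1$, then $e(\sigma)=0$. If $2\sigma^2\kappa(X)>1$, then $e(\sigma)>0$. In particular, $X$ can be recovered at some positive noise level if and only if $\kappa(X)<\infty$.

*Proof:* Suppose that $e(\sigma)>0$. Let $X'$ be a conditionally independent copy of $X$ given the entire noisy record. This is a self-joining with $d=2e(\sigma)$. Since $(X',M)$ and $(X,M)$ have the same law, $\mathbb E|M_0-X_0'|^2=\mathbb E|M_0-X_0|^2$. Expanding gives

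$$d=2\sigma\,\mathbb E\langle X_0'-X_0,N_0\rangle. \tag{2}$$

Let $W$ have rows $Q(X_t')-X_t$, $1\le t\le p$. For every fixed matrix $w$,

$$\mathbb E\exp\big(\lambda\langle w,N\rangle-\lambda^2\|w\|^2/2\big)=1.$$

The variational formula for relative entropy, applied conditionally on $X$, therefore yields

$$\lambda\,\mathbb E\langle W,N\rangle-\tfrac12\lambda^2\,\mathbb E\|W\|^2\le I(W;N\mid X)\le H(W\mid X).$$

Divide by $p$, let $p\to\infty$, and let $Q$ approach the identity in mean square. By (2), the choice $\lambda=1/(2\sigma)$ gives $d/(8\sigma^2)\le h$. Hence $8\sigma^2\kappa\ge1$.

Now suppose that $e(\sigma)=0$, and take any self-joining. Let $M'$ have rows $X_t'+\sigma N_t'$, $1\le t\le p$, with fresh noise. Write $Q_t=Q(X_t')$. Then

$$H(Q_1,\ldots,Q_p\mid X)\le I(X_1',\ldots,X_p';M'\mid X)+\sum_{t=1}^pH(Q_t\mid M').$$

Given $X$, one can subtract it from $M'$. The first term is thus the information through a Gaussian channel with input energy $pd$, which is at most $pd/(2\sigma^2)$. The second term is $o(p)$ by martingale convergence, because $X_0'$ is a function of the infinite noisy record. Hence $h\le d/(2\sigma^2)$, and $2\sigma^2\kappa\le1$. ∎

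Signals of zero entropy have $\kappa=0$. A nonconstant sequence of independent, identically distributed samples has $\kappa=\infty$. Indeed, resampling each term with a small probability $\rho$ gives $d\le K\rho$ and $h\ge\gamma\rho\log(1/\rho)$.

### C. Stable Systems

**Corollary 1:** Let a system with all poles strictly inside the unit circle be driven in steady state by a stationary input $u$ of finite power. Its exact input-output data can be recovered at some positive noise level if and only if $\kappa(u)<\infty$.

*Proof:* If $u$ can be recovered, so can the output. Conversely, let $g$ be the $\ell^2$ gain of the filter $u\mapsto(u,y)$. Applied to $u+(\sigma/g)N$, this filter produces $(u,y)$ plus Gaussian noise with spectral density at most $\sigma^2I$. Adding independent Gaussian noise makes the density exactly $\sigma^2I$. Recovery of $(u,y)$ at level $\sigma$ therefore implies recovery of $u$ from its own record at level $\sigma/g$. Now apply Theorem 2. ∎

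So a stable system cannot rescue an input that is unrecoverable at every noise level. An undamped system can.

## III. Digitally Driven Linear Systems

### A. The Model

Consider

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad u_t\in\mathbb R^m,\quad x_t\in\mathbb R^n,$$

with $n\ge1$. The rows of $E$ are $(u_t,y_t)$ for $0\le t<p$. The record consists of $J$ frames of $\ell$ samples, so $p=\ell J$.

*Assumption 1:* The system is controllable and observable, and the eigenvalues of $A$ have modulus at most one.

*Assumption 2:* The stacked input in frame $j$ is $s_jc_j$, where $s_j=\pm1$ is unknown and $c_j\in\mathbb R^{\ell m}$ is known. The waveforms $c_j$ are independent and identically distributed, and are independent of the bits and the noise. Their density is at most $K_0$ times the standard normal density.

Assumption 2 covers Gaussian spreading codes. It also covers every bounded density with bounded support, such as that of a fixed pulse with an arbitrarily small, known, uniform dither. Expectations include the waveforms. Constants may depend on the system, on $\ell$, and on the waveform law.

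Split the state into its spectral components for eigenvalues inside and on the unit circle. The second component $x_t^c$ is the *undamped part*. It has dimension $n_c$ and matrices $(A_c,B_c)$. An input $v$ applied during one frame adds $Gv$ to it, where

$$G=(A_c^{\ell-1}B_c\ \ \cdots\ \ A_cB_c\ \ B_c).$$

By controllability, $\operatorname{rank}G\ge\min(\ell,n_c)$.

We have $\nu\ge3$ exactly when $A_c$ is not diagonalizable or $n_c\ge3$. The following assumption is therefore weaker than the hypothesis of part 1) of Theorem 1.

*Assumption 3:* Either $A_c$ is not diagonalizable, or $\min(\ell,n_c)\ge3$.

### B. The Response to One Frame

Let $h^v_t$ be the output, starting from rest, when the input is $v$ in the first frame and zero afterwards.

**Lemma 1:** Under Assumptions 1 and 3, there is a subspace $V\subset\mathbb R^{\ell m}$ of dimension $\mu\in\{1,3\}$ such that, for all large $T$ and all $v\in V$,

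$$\sum_{t=\ell+2n}^{T-1}|h_t^v|^2\ge\gamma\,T^{3/\mu}|v|^2. \tag{3}$$

*Proof:* By observability, the left side is at least

$$\gamma\sum_{t=\ell+2n}^{T-n}|A_c^{t-\ell}Gv|^2.$$

If $A_c$ is diagonalizable, then $|A_c^t\zeta|\ge\gamma|\zeta|$ for all $t$ and $\zeta$. Take a three-dimensional $V$ on which $G$ is injective.

Otherwise the eigenvectors of $A_c$ span a proper invariant subspace. By controllability, some column $\zeta$ of $B_c$ lies outside it. In Jordan coordinates, one entry of $A_c^t\zeta$ is a nonconstant polynomial in $t$ times a number of modulus one. Hence $|A_c^t\zeta|\ge\gamma t$ for large $t$. Let $V$ be spanned by a vector $v$ with $Gv=\zeta$. ∎

## IV. Consistent Reconstruction by Least Squares

Write $\theta=(A,B,C,D,x_0)$, and let $E(\theta,s)$ be the exact data produced by $\theta$ and the bits $s$. For $p\ge2$, let $\Theta_p$ be the compact set of all parameters of order $n$ whose entries are bounded by $p$ in absolute value and whose state matrix has spectral radius at most one. The true parameter belongs to $\Theta_p$ for all large $p$.

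**Theorem 3:** Under Assumptions 1–3 there are $\sigma_0,K>0$ such that the following hold for all $\sigma\le\sigma_0$, $J$, $s$, and $x_0$.

1) If $\theta$ is known and $\hat E=E(\theta,\hat s)$ minimizes $\|M-E(\theta,s')\|$ over $s'$, then $\mathbb E\|\hat E-E\|^2\le12\sigma^2$.

2) For this estimator and $1\le T<J$, all bits and states in the first $J-T$ frames are exactly correct with probability at least $1-KT^{-1/2}$.

3) If $\theta\in\Theta_p$ is unknown and $\hat E$ minimizes $\|M-E(\theta',s')\|$ over $\theta'\in\Theta_p$ and $s'$, then $\mathbb E\|\hat E-E\|^2\le K\log p$.

The estimator in 3) is a structured form of total least squares: it corrects both input and output until they fit a model of order $n$ with a digital input.

These bounds carry over to states. The $n$ preceding input-output samples form a state vector, in general not minimal, and 3) applies to it directly. The minimal state is a fixed linear function of that vector.

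### A. Counting the Competing Signals

The main step shows that a wrong bit followed by $g-1$ correct ones is suppressed by a factor $g^{-3/2}$, whichever model is fitted.

**Lemma 2:** Under Assumptions 1–3, there is a function $\varepsilon(\beta)$, tending to zero as $\beta\to\infty$, with the following property. Let $\theta'$ be any fixed parameter of order $n$ with spectral radius at most one. Let $s'$ differ from $s$ exactly in frames $j_1<\cdots<j_k$. Put $j_{k+1}=J+1$ and $g_i=j_{i+1}-j_i$. Then

$$\mathbb E\exp\big(-\beta\|E(\theta',s')-E(\theta,s)\|^2\big)\le\prod_{i=1}^k\varepsilon(\beta)\,g_i^{-3/2}. \tag{4}$$

The function $\varepsilon$ does not depend on $\theta'$, $x_0$, $s$, $s'$, or $J$.

*Proof:* Let $S_i$ be the part of the squared norm that comes from frames $j_i,\ldots,j_{i+1}-1$. By causality, $S_i$ depends only on the waveforms before frame $j_{i+1}$. By successive conditioning, it suffices to prove

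$$\mathbb E\big(e^{-\beta S_i}\mid c_j,\ j<j_i\big)\le\varepsilon(\beta)\,g_i^{-3/2}. \tag{5}$$

Fix $g_0$ so that $g_0\ell>\ell+2n$ and (3) holds for $T\ge g_0\ell$.

If $g_i<g_0$, use only the input columns. They give $S_i\ge4|c_{j_i}|^2$, and $\mathbb Ee^{-4\beta|c_1|^2}\to0$ as $\beta\to\infty$.

Now let $g_i\ge g_0$, and shift time so that frame $j_i$ starts at zero. We find directions in waveform space whose lasting effect on the output difference does not depend on $\theta'$. Identify a sequence with its generating function in the delay variable $z$, and put

$$\alpha(z)=\det(I-zA)\det(I-zA').$$

Then $\alpha(0)=1$, the degree of $\alpha$ is at most $2n$, and its coefficients are bounded by $4^n$. If $\Phi$ and $\Phi'$ are the two transfer functions, then $\alpha\Phi$ and $\alpha\Phi'$ are polynomial matrices of degree at most $2n$.

Regard $v\in V$ as a vector polynomial of degree less than $\ell$. Let $r_v$ consist of the first $\ell$ terms of the power series $v/\alpha$, and put $\pi_v=\alpha r_v$. Then $\pi_v$ is linear in $v$, has degree less than $\ell+2n$, and coincides with $v$ in the first frame. Also

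$$|v|\le|\pi_v|\le K|v| \tag{6}$$

uniformly in $\theta'$.

Add to each waveform $c_j$ the corresponding frame of $\pi_v$, multiplied by $s_j'$. Call this change $\Lambda v$. It involves only the first $g_0$ frames of the segment, and among these $s$ and $s'$ differ only in the first. The competing input therefore changes by $\pi_v$, and the true input by $\pi_v-2v$. The output difference $y'-y$ changes by

$$\Phi'\pi_v-\Phi(\pi_v-2v)=(\alpha\Phi'-\alpha\Phi)\,r_v+2h^v .$$

The first term on the right vanishes from time $\ell+2n$ on.

Condition on all waveforms outside these $g_0$ frames. Bound the joint density of the remaining ones by $K_0^{g_0}$ times the standard normal density. Write a standard normal vector as $\Lambda v$ plus an independent vector orthogonal to $\Lambda V$. By (6), the density of $v$ is bounded by a constant.

With the orthogonal component fixed, there are vectors $b_t$ and a point $v_*\in V$ such that

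$$S_i\ge\sum_{t=\ell+2n}^{g_i\ell-1}|b_t+2h_t^v|^2\ge\gamma\,g_i^{3/\mu}\,|v-v_*|^2 .$$

Here $v_*$ minimizes the middle expression, and the last step is (3). Integration over $v$ now bounds the left side of (5) by

$$K\int_V\exp\big(-\gamma\beta g_i^{3/\mu}|v-v_*|^2\big)\,dv\le K\beta^{-\mu/2}g_i^{-3/2}.\qquad∎$$

Put $\beta=1/(16\sigma^2)$. Choose $\sigma_0\le1$ so that $\varepsilon(\beta)\sum_{g\ge1}g^{-3/2}\le\frac12$ whenever $\sigma\le\sigma_0$. The gaps $g_1,\ldots,g_k$ determine $s'$. Hence, for every $\theta'$ as in Lemma 2,

$$\sum_{s'}\mathbb E\exp\big(-\beta\|E(\theta',s')-E\|^2\big)\le\sum_{k\ge0}2^{-k}=2. \tag{7}$$

The sum has $2^J$ terms, but its bound does not depend on $J$.

### B. A Known Model

Let $\mathcal N$ be a fixed finite set of parameters as in Lemma 2. Let $\Delta$ run over the matrices $E(\theta',s')-E$, for $\theta'\in\mathcal N$ and all $s'$, and define

$$Z=\sum_\Delta\exp\Big(\frac{\langle\Delta,N\rangle}{2\sigma}-\frac{3\|\Delta\|^2}{16\sigma^2}\Big).$$

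Averaging over $N$ turns each term into $e^{-\beta\|\Delta\|^2}$. By (7), $\mathbb EZ\le2|\mathcal N|$.

Suppose that a member $\tilde E=E+\tilde\Delta$ of this family, chosen from the data, satisfies

$$\|M-\tilde E\|^2\le\sigma^2\|N\|^2+\tau .$$

Then $\|\tilde\Delta\|^2\le2\sigma\langle\tilde\Delta,N\rangle+\tau$. Keeping only its term in $Z$ gives $16\sigma^2\log Z\ge\|\tilde\Delta\|^2-4\tau$. By Jensen's inequality,

$$\mathbb E\|\tilde E-E\|^2\le16\sigma^2\log(2|\mathcal N|)+4\,\mathbb E\tau. \tag{8}$$

Part 1) of Theorem 3 follows with $\mathcal N=\{\theta\}$ and $\tau=0$, since $16\log2<12$.

For part 2), note that given the waveforms, a competitor fits at least as well as the truth with probability at most $e^{-\|\Delta\|^2/(8\sigma^2)}\le e^{-\beta\|\Delta\|^2}$. If it has a wrong bit in the first $J-T$ frames, then $g_1+\cdots+g_k>T$, so some $g_i$ exceeds $T/k$. By (4), the total probability of such competitors is at most

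$$K\sum_{k\ge1}k\,2^{-k}(T/k)^{-1/2}\le KT^{-1/2}.$$

Correct bits give correct states, because $\theta$ is known. ∎

### C. An Unknown Model

For parameters in $\Theta_p$, Schur triangularization gives $\|A'^{\,t}\|\le p^K$ for $t\le p$. Telescoping the difference of two matrix powers then gives

$$\|E(\theta',s')-E(\theta'',s')\|\le p^K(1+|c|)\,|\theta'-\theta''|,\qquad \theta',\theta''\in\Theta_p,$$

where $c$ is the vector of all waveforms.

There is consequently a nonrandom set $\mathcal N\subset\Theta_p$, with at most $p^K$ elements, such that every candidate matrix is within $\omega=(1+|c|)/p^2$ of one whose parameter lies in $\mathcal N$. Let $\tilde E$ approximate the least squares solution $\hat E$ in this way.

The truth is a candidate, so $\|M-\tilde E\|\le\sigma\|N\|+\omega$. Thus (8) applies with $\tau=2\sigma\omega\|N\|+\omega^2$. The means of $\tau$ and $\omega^2$ are bounded, because $\mathbb E|c|^2$ and $\mathbb E\|N\|^2$ are $O(p)$. Finally,

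$$\mathbb E\|\hat E-E\|^2\le2\,\mathbb E\|\tilde E-E\|^2+2\,\mathbb E\omega^2\le K\log p.$$

This proves part 3) of Theorem 3 and completes part 1) of Theorem 1. ∎

## V. When Every Estimator Is Inconsistent

In this section Assumptions 1 and 2 hold, the bits are independent and uniform, and $\theta$ is known. After subtracting the free response, we may take $x_0=0$.

### A. Reduction to the Bits

It is enough to prove

$$\liminf_{J\to\infty}\frac1JH(s\mid M,c)>0. \tag{9}$$

To see this, suppose that $E$ or the state sequence can be estimated with expected total squared error $o(J)$ along a subsequence. Then we can estimate vectors $s_jz_j$ with the same accuracy, where the $z_j$ are known, identically distributed, and almost surely nonzero. For $E$, take $z_j=c_j$. For the states, use $x_{t+1}-Ax_t=Bu_t$ at the first sample of frame $j$.

Decide each bit by the nearer of $\pm z_j$. For every $a>0$, the expected number of errors is at most

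$$J\,\mathbb P(|z_1|\le a)+a^{-2}o(J).$$

It is therefore $o(J)$. Fano's inequality then contradicts (9).

**Lemma 3:** Let $F$ be a random set of frames, chosen using $s$, $c$, and auxiliary randomness, all independent of $N$. Let $s'$ be $s$ with the bits in $F$ reversed, and let $E'=E(\theta,s')$. Then

$$H(s\mid M,c)\ge H(F\mid s,c)-\frac{\mathbb E\|E-E'\|^2}{2\sigma^2}.$$

*Proof:* Since $s$ is uniform given $c$,

$$H(s\mid s',c)=H(s'\mid s,c)+H(s\mid c)-H(s'\mid c)\ge H(F\mid s,c).$$

Given $(s',c)$, subtract $E'$ from $M$. The Gaussian channel bound gives $I(s;M\mid s',c)\le\mathbb E\|E-E'\|^2/(2\sigma^2)$. Finally, $H(s\mid M,c)\ge H(s\mid M,s',c)$. ∎

### B. The Case $\nu\le2$

We construct reversals that cost bounded energy but can be chosen in arbitrarily many ways. The number of choices comes from the divergence of $\sum 1/g$, which also underlies Pólya's recurrence theorem in the plane [17].

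*Step 1: Cells.* Here $A_c$ is diagonalizable and $n_c\le2$. Choose coordinates in which $A_c$ is orthogonal, and put $R=A_c^\ell$. The matrix $G$ has full row rank. Fix $a$ with $\mathbb P(|c_1|\le a)>0$.

Suppose first that $n_c\ge1$. On the event $|c_j|\le a$, the vector $\xi_j=s_jGc_j$ has a bounded, even, nonzero subprobability density $\psi$. Powers of $R$ come arbitrarily close to $I$, and rotations act continuously on $L^2$. We can therefore fix an integer $b\ge1$ with

$$\int\psi(R^{-b}x)\,\psi(x)\,dx>0. \tag{10}$$

If $n_c=0$, take $b=1$.

Group the frames into *cells* of $b+1$ frames. A cell is *usable* if its first and last waveforms have norm at most $a$. To *reverse* a cell is to reverse its first and last bits. This changes the undamped state at the end of the cell by $-2(R^b\xi_{\rm first}+\xi_{\rm last})$.

Express this change in the rotating coordinates $A_c^{-t}x_t^c$, in which free motion is constant. Append $2-n_c$ auxiliary independent standard normal coordinates, and call the result $\eta_i\in\mathbb R^2$ for cell $i$.

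Different cells are independent. A convolution of two $L^2$ functions is bounded and continuous. By (10), the subprobability density of $\eta_i$ on the usable event is therefore at most $K$ everywhere and at least $\gamma$ in a fixed disc about zero, uniformly in $i$.

*Step 2: Moves.* Group the cells into *blocks* of $L$ cells, with $L$ large, and put $\delta=L^{-1/2}$. Let $w\in\mathbb R^2$ with $|w|\le\delta$. A pair of usable cells $(i,i+g)$ in one block, with $1\le g\le\sqrt L$, is a *$w$-move* if

$$|\eta_i|\le g^{-1/2},\qquad|w+\eta_i+\eta_{i+g}|\le\delta. \tag{11}$$

Call a block *rich* if it has at least $\gamma_1\log L$ such moves for every $w$ with $|w|\le\delta$. We claim that, for some $\gamma_1>0$ and all large $L$, a block is rich with probability at least $\frac12$.

The disc $|w|\le\delta$ has a $\delta/2$-net with a bounded number of points. For one net point, let $Y$ count the pairs that satisfy (11) with $\delta/2$ on the right of the second inequality. Each pair qualifies with probability at least $\gamma/(gL)$. Hence

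$$\mathbb EY\ge\gamma\sum_{g\le\sqrt L}\frac1g\ge\gamma\log L .$$

Disjoint pairs are independent. A given pair shares a cell with at most $4\sqrt L$ other pairs. Given that the first pair qualifies, each of these qualifies with probability at most $K/L$, because its new variable must fall in a prescribed disc of radius $\delta/2$. Therefore

$$\operatorname{Var}Y\le(1+KL^{-1/2})\,\mathbb EY.$$

Chebyshev's inequality and a union bound over the net prove the claim.

*Step 3: The random reversal.* Start with $w=0$ and visit the complete blocks in order. In a rich block, choose one of the $w$-moves uniformly, reverse its two cells, and replace $w$ by $w+\eta_i+\eta_{i+g}$. In any other block do nothing. By (11), $|w|\le\delta$ after every block.

Let $F$ be the set of reversed frames, and let $J_L$ be the number of complete blocks. The set $F$ records every choice made. Conditioning also on the auxiliary coordinates, the chain rule gives

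$$H(F\mid s,c)\ge\tfrac12J_L\log(\gamma_1\log L). \tag{12}$$

*Step 4: Its energy.* In one block, the input difference has energy at most $16a^2$. The difference of the undamped states has norm

- at most $K$ inside the two reversed cells;
- at most $\delta+g^{-1/2}\le2g^{-1/2}$ in the fewer than $g$ cells between them;
- at most $\delta$ in the remaining cells, of which there are at most $L$.

Its energy per block is thus bounded independently of $L$. The stable part of the system has finite $\ell^2$ gain. Hence $\|E-E'\|^2\le K(J_L+1)$, with $K$ independent of $L$.

Lemma 3 and (12) now give

$$H(s\mid M,c)\ge\tfrac12J_L\log(\gamma_1\log L)-\frac{K(J_L+1)}{2\sigma^2}.$$

For any $\sigma>0$, a sufficiently large fixed $L$ makes the right side grow linearly in $J$. This proves (9), and part 2) of Theorem 1. ∎

### C. Strong Noise

Let $\chi(z)=\det(I-zA)$, and let $\mathcal T$ be the $p\times p$ lower triangular Toeplitz matrix of this filter. Its determinant is one, so multiplication by $\mathcal T$ preserves differential entropy.

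The matrix $\mathcal TE$ is obtained from the input by a fixed filter with finite impulse response. The input frames are independent and have mean zero, so the covariance matrix of the entries of $\mathcal TE$ is at most $KI$. The Gaussian bound on the entropy of $\mathcal TM$ gives

$$I(s;M\mid c)\le\frac q2\log\det(\mathcal T\mathcal T^{\mathsf T}+K\sigma^{-2}I).$$

The matrix $\mathcal T\mathcal T^{\mathsf T}$ is at most the Toeplitz matrix with symbol $|\chi|^2$. For a continuous positive symbol, Szegő's theorem [18] states that $p^{-1}$ times the log determinant tends to the mean of the logarithm of the symbol. Thus

$$\limsup_{p\to\infty}\frac{I(s;M\mid c)}p\le\frac q{4\pi}\int_0^{2\pi}\log\big(|\chi(e^{i\phi})|^2+K\sigma^{-2}\big)\,d\phi .$$

Since $\chi(0)=1$ and $\chi$ has no zeros in the open unit disc, Jensen's formula and monotone convergence show that the right side tends to zero as $\sigma\to\infty$. But $H(s)=J\log2$. So (9) holds for large $\sigma$, which completes the proof of Theorem 1. ∎

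## VI. Examples

### A. Integrators and Oscillators

Under the hypotheses of Theorem 1, the classification is as follows. Additional stable modes do not change it.

| Undamped part | $\nu$ | Consistent in weak noise |
|---|---|---|
| None | 0 | No |
| One integrator | 1 | No |
| One oscillator, or two parallel integrators | 2 | No |
| One integrator and one oscillator | 3 | Yes |
| Two oscillators of different frequencies | 4 | Yes |
| A double integrator | 4 | Yes |

The third and last rows both have $n_c=2$. The number of undamped poles alone therefore does not decide the question.

### B. The Role of the Waveforms

**Proposition 2:** Let Assumption 1 hold, and let every eigenvalue of $A_c$ be a root of unity. If all waveforms equal one nonzero vector and the bits are independent and uniform, then $E$ cannot be estimated consistently at any $\sigma>0$.

*Proof:* Choose $b\ge1$ with $\lambda^b=1$ for all these eigenvalues, and put

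$$P(z)=\prod_{i=0}^{n-1}\big(1-z^{2^ib}\big).$$

This polynomial has $2^n$ nonzero coefficients, all equal to $\pm1$. The factor $P(z^\ell)$ cancels every undamped pole. Hence two bit sequences that differ by $2z^jP(z)$ produce data whose distance is bounded uniformly in $j$ and $J$.

With probability $2^{1-2^n}$, the bits on the support of $z^jP$ equal its coefficients up to a common sign. Reveal this event and all the other bits. What remains is a test between two equally likely Gaussian means at bounded distance. The error probability for bit $j$ is therefore bounded below, for all $j\le J-\deg P$. Each such error forces a fixed squared error in the estimated input. ∎

As an illustration, take a sampled free mass, with force and position measured in noise. If the force is a random sequence of values $\pm1$, Proposition 2 excludes consistent recovery. Now let the force be $\pm c_t$, with known independent magnitudes that are uniform on $[1-\epsilon,1+\epsilon]$. Assumption 3 holds with $\ell=1$. For every $0<\epsilon<1$, Theorem 3 then gives consistent recovery below a positive noise level that depends on $\epsilon$, even when the mass is unknown.

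## VII. Conclusions

Whether the inconsistency of the long space can be overcome depends on the signal. For stationary signals in white Gaussian noise, it can be overcome at some positive noise level exactly when $\kappa$ is finite. For the digitally driven systems of Theorem 1, the question of consistent state estimation has the answer yes, below a finite positive noise level, when $\nu\ge3$. It has the answer no when $\nu\le2$. In the first case the exact data can be recovered with no knowledge of the model beyond its order.

Three questions remain open. We have not determined the critical noise level exactly. Our estimators search over bit sequences, and we make no claim about their computational cost. Finally, the case of a fixed waveform, with undamped poles that are not roots of unity, is covered by neither Theorem 1 nor Proposition 2.
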